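# Sufficiency and Separability for Arbitrary Families of Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a variable whose distribution can be computed from the marginals over certain sets of its parents. What mechanism could be generating it? When the sets are disjoint, or all meet in one common core, Pfeffer's theorem says that the variable consults just one of them. We treat arbitrary overlaps. The theorem extends, with the parents read adaptively, if and only if the family of sets is β-acyclic. Having a junction tree is not enough.

For every other family, separability can be recovered by reading more parents. If the family has treewidth $k-1$, the variable is generated exactly by a mixture of decision trees of depth $2^{O(k^2)}$, whatever the number of parents and the sizes of their domains. Depth $k$ can be necessary. For bounded domains, it follows that sufficiency implies ordinary separability over sets of bounded size precisely when treewidth is bounded. Both results apply to self-sufficient dynamic systems.

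## 1 Introduction

Exact prediction in a dynamic Bayesian network usually requires the joint distribution of the whole state. Pfeffer [Pfe01] studied the exceptional case in which marginals over sets of parents determine the distribution of a child, and called such sets *sufficient*. He showed that disjoint sets are sufficient exactly when the conditional distribution is *separable*: a hidden coin selects one set, and the child depends on that set alone. If the sets overlap only in a common core, the same is true once the core is fixed. Asavathiratham [Asa06] gave a linear-algebraic proof for disjoint sets, and [Pfe06] studied an approximate version of separability.

Subsystems often overlap in other ways, as do the adjacent pairs of a chain or the cliques of a junction tree. An extension to all families is asserted in [Pfe01], but we will see that it fails as stated. For junction trees, the dual of Vorob'ev's theorem [Vor62] writes each conditional probability as a sum of nonnegative local terms. This falls short of separability, because choosing one of the terms may require looking at parents outside that term.

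This paper determines when the choice can be made locally. We let the child read its parents one at a time, and ask that everything it reads lie in one set of the family. Section 2 identifies the families for which this is equivalent to sufficiency. They are the β-acyclic ones, and Pfeffer's separability and conditional separability theorems are special cases.

Section 3 asks how much must be read for a general family. We show that the worst-case number of reads is bounded above and below by growing functions of the treewidth alone. The upper bound involves no error and no probability of failure. Section 4 draws the consequences for temporal models.

## 2 Sufficiency and Sequential Separability

Let $Z$ have a nonempty finite set $V$ of parents. All domains are finite, and each parent has at least two values. A *family* $\mathcal F$ is a collection of subsets of $V$ with union $V$, none containing another. (A set contained in another adds no marginal information.) A set is *covered* if it lies in a member of $\mathcal F$. The graph $G(\mathcal F)$ on $V$ has the covered pairs as its edges.

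**Definition 2.1** [Pfe01]**:** $\mathcal F$ is *sufficient* for $Z$ under $P$ if $\sum_x q(x)P(Z\mid x)$ depends on the distribution $q$ only through its marginals on the members of $\mathcal F$. ∎

A decision tree tests a parent at each internal node, branches on its value, and has a value of $Z$ at each leaf. We will describe mixtures of decision trees as randomized procedures that read parents. Fixing the coins of such a procedure gives a tree, so the weights of the mixture do not depend on the parents.

**Definition 2.2:** $P(Z\mid V)$ is *sequentially separable* over $\mathcal F$ if it is a mixture of decision trees in which every branch tests a covered set. ∎

For disjoint sets, the first test commits a tree to one set, and we obtain separability. For two overlapping sets, the same happens once their intersection is fixed, and we obtain conditional separability.

**Definition 2.3:** A collection of sets is *β-acyclic* if its variables can be deleted one by one so that, when $v$ is about to be deleted, the remaining parts of the sets containing $v$ form a chain under inclusion. ∎

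This is a standard notion; see [BK80, BCM15]. Examples include sets meeting in a common core, the edges of a tree, and any collection of intervals on a line.

**Theorem 2.4:** *Fix a family $\mathcal F$ and any domains for the parents.*

*(a) If $\mathcal F$ is β-acyclic, then $\mathcal F$ is sufficient for $Z$ iff $P(Z\mid V)$ is sequentially separable over $\mathcal F$.*

*(b) Otherwise, there is a $P(Z\mid V)$ with binary $Z$ for which $\mathcal F$ is sufficient but which is not sequentially separable over $\mathcal F$.*

We need three lemmas. The first is known in substance: it combines the linear algebra of [Asa06] with the dual of [Vor62].

**Lemma 2.5:** *$\mathcal F$ is sufficient iff each $P(z\mid\cdot)$ is a sum of real functions of covered sets. In that case, if $H\supseteq G(\mathcal F)$ is a chordal graph on $V$, then*
$$P(z\mid x)=\sum_K f_{z,K}(x_K),\qquad f_{z,K}\ge 0,$$
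*where $K$ ranges over the maximal cliques of $H$.*

**Proof:** The expectation of a function of a covered set is determined by the marginals. Conversely, let $h$ be orthogonal to all such functions. Adding a small multiple of $h$ to the uniform distribution gives a distribution with the same marginals. Sufficiency therefore makes $P(z\mid\cdot)$ orthogonal to every such $h$, which proves the first claim.

Now let $g\ge0$ be a sum of functions of cliques of $H$. Since $H$ is chordal, some vertex $v$ has a clique as its neighborhood. Let $h$ be the sum of the terms involving $v$. Then
$$g=\big(h-\min_{x_v}h\big)+\min_{x_v}g.$$
The first summand is a nonnegative function of a clique. The second is nonnegative and is a sum of functions of cliques of $H-v$. Apply induction, and assign each resulting term to a maximal clique of $H$ containing its variables. ∎

Call a finite list of functions $f_j\ge0$ a *selector* with *scopes* $E_j$ if $f_j$ depends only on $E_j$ and $\sum_j f_j(x)=1$ for all $x$. Scopes may repeat. To *sample* the selector is to return $j$ with probability $f_j(x)$. Lemma 2.5 gives a selector indexed by $j=(z,K)$, and sampling it generates $Z$.

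**Lemma 2.6:** *A selector with β-acyclic scopes can be sampled so that, whenever $j$ is returned, only parents in $E_j$ have been read.*

**Proof:** We use induction on the number of variables. If there are none, the $f_j$ are constants and nothing is read. Otherwise let $v$ be the first variable to be deleted, and number the scopes containing it so that $E_1\subseteq\dots\subseteq E_m$. Put $s_0=\mu_0=0$ and, for $1\le i\le m$,
$$s_i=f_1+\dots+f_i,\qquad \mu_i=\max_{x_v}s_i,\qquad g_i=\mu_i-\mu_{i-1}.$$
Each $g_i$ is nonnegative and depends only on $E_i-v$. The function $s_m=1-\sum_{j>m}f_j$ does not depend on $x_v$, so $\mu_m=s_m$. Replacing $f_i$ by $g_i$ for $i\le m$ therefore gives a selector with scopes $E_j-v$. Sample it by induction.

If the result is $j>m$, return it. If the result is $i\le m$, read $E_i$ and draw $U$ uniformly from $(\mu_{i-1},\mu_i]$. Then read $E_l$ for $l=i,i+1,\dots$ in turn, and return the first $l$ with $U\le s_l$. Such an $l$ exists because $U\le\mu_m=s_m$. Everything read lies in $E_l$.

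Since $U>\mu_{i-1}\ge s_{i-1}$, the returned index is the unique $l$ with $s_{l-1}<U\le s_l$. Each interval $(\mu_{i-1},\mu_i]$ is chosen with probability equal to its length, so $U$ has density 1 on $(0,s_m]$. Hence $l$ is returned with probability $s_l-s_{l-1}=f_l$. ∎

**Lemma 2.7:** *Let $g\ge0$ be a sum of functions of covered sets, with $g(x^0)>0$. Define a binary $Z$ by $P(1\mid x)=g(x)/\max g$. Then $\mathcal F$ is sufficient, and every mixture of trees representing $P$ has a branch whose tested set distinguishes $x^0$ from every zero of $g$.*

**Proof:** Sufficiency follows from Lemma 2.5. Some tree of positive weight outputs 1 at $x^0$, and no zero of $g$ can reach the same leaf. ∎

**Proof of Theorem 2.4:** For "if" in (a), each $P(z\mid\cdot)$ is a weighted sum of indicators of branches, and these are functions of covered sets.

For "only if", note that when $v$ is deleted, it and its remaining neighbors all lie in the largest set of its chain. Thus $G(\mathcal F)$ is chordal and all its cliques are covered, so its maximal cliques are the members of $\mathcal F$. Apply Lemmas 2.5 and 2.6.

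For (b), it is enough to treat binary parents. An example extends to larger domains by mapping each domain onto two values, and a representation of the extended example would restrict to one of the original.

A *sun* consists of a clique $v_1,\dots,v_m$, with $m\ge3$, and further vertices $u_1,\dots,u_m$, where $u_i$ is adjacent only to $v_i$ and $v_{i+1}$. Indices are cyclic. Farber's theorem [Far83], together with [BK80], says that the maximal cliques of a chordal graph with no induced sun are β-acyclic. So one of the following three cases holds in $G(\mathcal F)$.

*Some clique $S$ is not covered.* Use values $0,1$, and take $g=(\sum_{v\in S}x_v-1)^2$ and $x^0=0$. This $g$ is a sum of functions of covered pairs. It vanishes at the unit vector of each $v\in S$, so by Lemma 2.7 some branch tests all of $S$.

*There is an induced cycle $v_1,\dots,v_m$ with $m\ge4$.* Consider the $m$ constraints
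$$x_{v_1}\ne x_{v_2},\qquad x_{v_i}=x_{v_{i+1}}\quad(2\le i\le m).\tag{1}$$
The number $N(x)$ of violated constraints is always odd. Take $g=N-1$ and any $x^0$ with $N(x^0)=3$. A covered set meets the cycle within one edge, and any values on that edge extend to values on the cycle with $N=1$. So no covered set distinguishes $x^0$ from all zeros of $g$, and Lemma 2.7 applies.

*Every clique is covered, and there is an induced sun.* Use values $\pm1$, also for $Z$. Let $c_i$ be the indicator that the $i$th constraint in (1) holds, and put $h=\sum_i c_i\,x_{u_i}$. The constraints cannot all hold, so $|h|\le m-1$. Define $P$ by $\mathbb E[Z\mid x]=h(x)/(m-1)$. Each triangle $\{u_i,v_i,v_{i+1}\}$ is covered, so $\mathcal F$ is sufficient. Fix the parents outside the sun, and let those in it be independent and uniform. Then
$$\mathbb E[Zh]=\frac{\mathbb E[h^2]}{m-1}=\frac{m}{2(m-1)}>\frac12 .$$

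We show that every tree with covered branches has $\mathbb E[Zh]\le1/2$, which rules out a mixture of such trees. Within the sun, a branch that tests $u_i$ can test only $u_i,v_i,v_{i+1}$. Extend it to test all three, without changing the output. A leaf whose branch does not test $u_i$ contributes zero to $\mathbb E[Zc_ix_{u_i}]$.

Let $A_i$ be the event that the first two of $v_1,\dots,v_m$ to be tested are $v_i$ and $v_{i+1}$, in either order. This event is decided before the second value is seen, so
$$\mathbb E[Zc_ix_{u_i}]\le\Pr(A_i,\ c_i=1)=\tfrac12\Pr(A_i).$$
The events $A_i$ are disjoint, and summing over $i$ finishes the proof. ∎

The smallest instance of the last case is the family $\{ABC,\ ABD,\ BCE,\ ACF\}$. It has a junction tree, so its sufficient distributions are sums of nonnegative local terms. Yet some of them cannot be generated without reading outside a single set.

### 2.1 Comparison to Earlier Structures

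Section 3 of [Pfe01] closes by asserting, without a written proof, that any family is sufficient iff $P$ is "$T$-separable" for any tree representation $T$. The family $\{AB,BC,AC\}$ is a counterexample. Every tree representation locates all three variables on one path from the root, so every $P$ is $T$-separable for every $T$. But the three pairs are not sufficient for $Z=A\oplus B\oplus C$.

Selectors are closely related to the fractional subcube partitions behind the partition bound of Jain and Klauck [JK10]. Subcube partitions are known to be stronger than randomized decision trees in general [KRS15]. Short and Barrett [SB10] found an analogous gap for measurements on three nonsignaling boxes, and showed that it is absent for two. Our results locate the gap in terms of how the scopes overlap.

The telescoping in Lemma 2.6 is an additive analogue of the elimination step used by Brault-Baron, Capelli and Mengel [BCM15] for model counting. Here it is run backwards to obtain a sampler with restricted reads. The frustrated cycle (1) is familiar from Bell inequalities, and $(\sum_v x_v-1)^2$ is a standard hard function in query complexity [KLW15].

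## 3 Separability over Larger Sets

Outside the β-acyclic case, the child may have to read more than one set. How much more?

**Definition 3.1:** The *width* of $\mathcal F$ is the least $k$ such that $G(\mathcal F)$ is contained in a chordal graph on $V$ whose cliques have at most $k$ vertices. This is the treewidth of $G(\mathcal F)$ plus one. ∎

**Theorem 3.2:** *Let $\mathcal F$ be any family of width $k$.*

*(a) If $\mathcal F$ is sufficient for $Z$, then $P(Z\mid V)$ is a mixture of decision trees of depth at most*
$$D(k)=2(2k)^{k+1}+2\cdot3^{k(k-1)}.$$

*(b) For suitable domains, there is a $P$ with binary $Z$ for which $\mathcal F$ is sufficient and every such mixture needs depth at least $k$. With binary parents, there is one that needs depth $\Omega(k^c)$, where $c>0$ is an absolute constant.*

This also settles when separability survives in its original form, with a coin that ignores the parents.

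**Corollary 3.3:** *Fix $b\ge2$ and a class of families. The class has bounded width iff there is an $s$ with the following property. Whenever a family in the class is sufficient for $Z$, and each parent has at most $b$ values,*
$$P(Z\mid V)=\sum_t\gamma_t\,P_t(Z\mid Y_t)$$
*for some sets $Y_t$ of at most $s$ parents, conditional distributions $P_t$, and constants $\gamma_t\ge0$ summing to 1.*

**Proof:** A tree of depth $D(k)$ mentions at most $b^{D(k)}$ parents. Conversely, the displayed sum is a mixture of trees of depth at most $s$, so (b) bounds the width. ∎

To prove (a), fix a chordal graph $H$ as in Definition 3.1. Lemma 2.5 gives a selector $(f_j)$ whose scopes $E_j$ are nonempty cliques of $H$, and we must sample it. We build one procedure that has the right distribution but may fail, and another that never fails but has the wrong distribution. We then make their errors cancel.

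### 3.1 A Sampler That May Fail

**Lemma 3.4:** *Let $\theta=1/(2k)$. There is a procedure that reads at most $k$ parents, returns each $j$ with probability exactly $\theta^kf_j(x)$ after reading $E_j$, and otherwise fails.*

**Proof:** Fix a reference assignment $y$. Let $x^R$ agree with $x$ on $R$ and with $y$ elsewhere. Put $W_S=\sum_{j:E_j\supseteq S}f_j$.

For nonempty $S$, sum the identities $\sum_jf_j(x^R)=1$ over $R\subseteq S$ with signs $(-1)^{|S\setminus R|}$. The constants cancel, and so does each $f_j$ whose scope misses a variable of $S$. This leaves $\sum_{R\subseteq S}(-1)^{|S\setminus R|}W_S(x^R)=0$, and hence
$$W_S(x^S)\le\sum_{R\subsetneq S}W_S(x^R)=:T_S.\tag{2}$$
Both sides depend only on $x_S$.

The state of the procedure is the set $R$ of parents read, initially empty. In state $R$, draw an index $j$ with $E_j\supseteq R$, with probability $f_j(x^R)/W_R(x^R)$.

- If $E_j=R$, return $j$ with probability $\theta^{k-|R|}$, and otherwise fail.
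- If $E_j\ne R$, propose each $S$ with $R\subsetneq S\subseteq E_j$ with probability $\theta^{|S\setminus R|}$. These probabilities total at most $(1+\theta)^k-1<1$; fail if nothing is proposed. Read $S$, and enter state $S$ with probability $W_S(x^S)/T_S$, which is at most 1 by (2). Otherwise fail.

We claim that state $S$ is entered with probability $\theta^{|S|}W_S(x^S)$. This holds for $S=\emptyset$. If it holds for all proper subsets of $S$, then $S$ is proposed with probability
$$\sum_{R\subsetneq S}\theta^{|R|}\,W_S(x^R)\,\theta^{|S\setminus R|}=\theta^{|S|}T_S,$$
and the claim follows. In particular, no zero denominator is met. Index $j$ is returned with probability $\theta^{|E_j|}f_j(x)\,\theta^{k-|E_j|}$. The set read always lies in a scope, so it has size at most $k$. ∎

### 3.2 A Sampler That Never Fails

We first cut $H$ into shallow pieces. The method of deleting distance layers comes from Baker [Bak94], and Dvořák and Sereni [DS20] showed that graphs of bounded treewidth can be made shallow by deleting little weight. Our weights depend on the unknown assignment, so the deletions must adapt to the values read.

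A *plan* for a graph is a finite rooted tree. Each node carries an induced subgraph. The root carries the whole graph, and the leaves carry the empty graph. An internal node does one of three things:

- It *drops* some vertices, and has one child carrying the rest.
- It *reads* a vertex $v$, and has one child for each value of $v$, carrying the rest.
- It *splits* its graph into parts with no edges between them, and has one child for each part.

The *depth* of a plan is the largest number of reads on a path. An assignment $x$ *visits* the nodes reached by following $x_v$ at reads and all children elsewhere. Every vertex is dropped or read at exactly one visited node. A function is *lost* at $x$ if a vertex of its scope is dropped at a visited node. The *loss* at $x$ is the sum of the values at $x$ of the lost functions.

**Lemma 3.5:** *Let $H$ be any chordal graph with cliques of size at most $k$. Let $f_j\ge0$ be functions whose scopes $E_j$ are cliques, with $\sum_jf_j\le M$ everywhere. For each integer $r\ge2$ there is a plan of depth at most $r^{k-1}$ whose loss at every $x$ is at most $\epsilon_kM$, where*
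$$\epsilon_k=(3+3^2+\dots+3^{k-1})/r.$$

**Proof:** If $k=1$, split $H$ into single vertices and read each one. Nothing is lost. Now let $k>1$.

*Layers and cells.* Choose a root in each component, and let $L_i$ be the set of vertices at distance $i$ from their root. Call the components of $H[L_i]$ *cells*. For a cell $C\subseteq L_i$, let $S_C$ be its set of neighbors in $L_{i-1}$, empty if $i=0$. We use two standard facts.

First, $S_C$ is a clique. Otherwise, join two nonadjacent vertices of $S_C$ by a shortest path through $C$ and by a shortest path through the layers before $L_{i-1}$. This gives an induced cycle of length at least 4. So for $i\ge1$, $S_C$ lies in a single cell, and we call $C$ a *successor* of that cell. The cells form a forest.

Second, a clique $K\subseteq C$ has at most $k-1$ vertices. This is clear for $i=0$. For $i\ge1$, choose $a\in S_C$ with the most neighbors in $K$. Suppose $a$ is not adjacent to some $w\in K$, and take a neighbor $b\in S_C$ of $w$. By the choice of $a$, some $w'\in K$ is adjacent to $a$ but not to $b$. Then $a,b,w,w'$ is an induced cycle, which is impossible. So $K\cup\{a\}$ is a clique.

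*Dropping layers.* Let $M_i$ be the maximum over $x$ of the sum of the $f_j(x)$ whose scopes meet $L_i$. This sum involves only $L_{i-1},L_i,L_{i+1}$. For indices $i$ in one residue class modulo 3, the sums share no terms and no variables, so they can be maximized together. Thus
$$\sum_iM_i\le3M.$$
Choose a residue class modulo $r$ whose $M_i$ total at most $3M/r$. The plan drops those layers and splits what remains into components. Each component is a tree of cells with at most $r-1$ levels.

*Plans for cells.* Suppose that every vertex of $S_C$ has been dropped or read. Consider the following functions of cliques of $C$:

1. each $f_j$ whose scope meets $C$, lies in $S_C\cup C$ and contains no dropped vertex of $S_C$, with the values read on $S_C$ substituted;
2. for each successor $C'$ of $C$, the function with scope $S_{C'}$ given by
$$h_{C'}=\max_{x_{C'}}\sum\{f_j: E_j\text{ meets both }C\text{ and }C'\}.$$

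Let $M_C$ be the maximum of their sum. By induction, $C$ has a plan of depth at most $r^{k-2}$ whose loss on these functions is at most $\epsilon_{k-1}M_C$. Both $M_C$ and this plan depend on what happened on $S_C$.

*Assembling the plan.* In each component, start with the plan for its top cell. While running the plan for a cell $C$, keep each successor $C'$ in the component, with its descendants, in the part that holds the remaining vertices of $S_{C'}$. These vertices form a clique, so no split separates them. As soon as none remains, split off $C'$ with its descendants and start the plan for $C'$. All of $S_{C'}$ has been dropped or read on the path to this node, so that plan is determined. The total depth is at most $(r-1)r^{k-2}$.

*The loss.* Fix $x$. For a layer $L_i$ that was not dropped at the start, we have $\sum_{C\subseteq L_i}M_C\le M_i$. To see this, keep $x$ on $L_{i-1}$ and choose maximizing values on each cell and its successors. These choices involve disjoint variables and disjoint terms.

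Now consider a lost $f_j$ whose scope meets none of the layers dropped at the start. Let $C$ be the cell in the earliest layer where $E_j$ has a dropped vertex. If $E_j\subseteq S_C\cup C$, then $f_j$ is a function of type 1 lost by the plan for $C$. Otherwise $E_j$ meets a successor $C'$, and the dropped vertex lies in $S_{C'}$. Then the plan for $C$ loses $h_{C'}$, which is at least the sum of all such $f_j$. The total loss is therefore at most
$$3M/r+\epsilon_{k-1}\sum_iM_i\le(3/r+3\epsilon_{k-1})M=\epsilon_kM.\qquad∎$$

We return to our selector.

**Lemma 3.6:** *Let $d=3^{k(k-1)}$. There is a procedure $B$ that reads at most $d$ parents and always returns an index. The probability $q_j(x)$ that it returns $j$ is at most $2f_j(x)$. Given $j$, the value $q_j(x)$ can be computed by reading at most $d$ parents.*

**Proof:** Apply Lemma 3.5 with $M=1$ and $r=3^k$. The plan has depth at most $d$ and loss below $1/2$.

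Say that $j$ *finishes* at a node reading $v$ if $v\in E_j$ and the rest of $E_j$ was read on the path to that node. Splits never separate the vertices of a clique. So at any $x$, an index that is not lost finishes at exactly one visited node, and a lost index finishes at none.

Define a *capacity* $c(N)$ for each node $N$, from the leaves upward. A leaf has capacity 0. A drop or split has the total capacity of its children. If $N$ reads $v$ and has children $N_a$, set
$$c(N)=\min_a\Big[c(N_a)+\sum_{j\text{ finishing at }N}f_j\Big],\tag{3}$$
where $f_j$ is evaluated at $x_v=a$ and the values on the path. Choosing minimizing values from the root downward, and any values for dropped vertices, gives an assignment $x^*$. The capacity of the root is 1 minus the loss at $x^*$, so it is at least $1/2$.

Procedure $B$ walks down the plan. At a drop or split, it chooses a child with probability proportional to capacity. At a read, it observes $a=x_v$ and chooses one of the terms in the bracket of (3), with probability proportional to its value. It then moves to $N_a$ or returns $j$, accordingly.

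Only nodes of positive capacity are entered, so $B$ never reaches a leaf and always returns an index. The bracket is at least $c(N)$ for every $a$. By induction, $B$ reaches $N$ with probability at most $2c(N)$, and returns $j$ with probability at most $2f_j(x)$.

To compute $q_j(x)$, follow the plan, making its reads and entering at each split the part that holds the unread vertices of $E_j$. If a vertex of $E_j$ is dropped, then $q_j(x)=0$. Otherwise we arrive at the node where $j$ finishes. Then $q_j(x)$ is the product of the choice probabilities along this path, and these depend only on the values read. ∎

### 3.3 Combining the Samplers

**Proof of Theorem 3.2(a):** Repeat the procedure of Lemma 3.4 until it succeeds, at most $2(2k)^k$ times. The probability of success does not depend on $x$, and it is at least $1-e^{-2}>2/3$. Discarding successes with a suitable constant probability gives a procedure $A$ that returns $j$ with probability exactly $\frac23f_j(x)$. It reads at most $(2k)^{k+1}$ parents. Now proceed as follows.

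1. Run $A$. If it returns $j$, compute $q_j(x)$, and output $j$ with probability $1-q_j(x)/(4f_j(x))$.
2. If nothing has been output, run $A$ afresh, and output its result if it succeeds.
3. If still nothing has been output, run $B$ and output its result.

Step 1 outputs $j$ with probability $\frac23f_j-\frac16q_j$. Since $\sum_jf_j=\sum_jq_j=1$, step 2 is reached with probability $1/2$, and step 3 with probability $1/6$. The total probability of $j$ is
$$\big(\tfrac23f_j-\tfrac16q_j\big)+\tfrac13f_j+\tfrac16q_j=f_j.$$
At most $2(2k)^{k+1}+2d=D(k)$ parents are read. ∎

### 3.4 Lower Bounds

These constructions are similar in spirit to treewidth lower bounds for local consistency [ABD07].

**Proof of Theorem 3.2(b):** A *bramble* is a collection of connected vertex sets, any two of which intersect or are joined by an edge. By Seymour and Thomas [ST93], $G(\mathcal F)$ has a bramble $\mathcal B$ such that any set meeting all its members has at least $k$ vertices.

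Give each parent the domain $\{0\}\cup\mathcal B$. Let $x^0$ be identically 0. For $X\in\mathcal B$, let $x^X$ take the value $X$ on $X$ and 0 elsewhere, and choose a vertex $v_X\in X$. Call an edge *faulty* in $x$ if the restriction of $x$ to it agrees with neither $x^0$ nor any $x^X$. Put
$$g(x)=1-\#\{X:x_{v_X}=X\}+|\mathcal B|\cdot\#\{\text{faulty edges}\}.$$
If some edge is faulty, then $g\ge0$. If none is, then $x_{v_X}=X$ forces $x$ to agree with $x^X$ on $X$ and its neighbors. By the bramble property this happens for at most one $X$, so again $g\ge0$. Moreover $g(x^0)=1$ and $g(x^X)=0$. By Lemma 2.7, some branch tests a vertex of every $X\in\mathcal B$, and so has depth at least $k$.

For binary parents, we build a planar version of
$$\Big(\sum_{i=1}^t s_i-1\Big)^2=1-\sum_is_i+2\sum_{i<j}s_is_j,\qquad s_i\in\{0,1\}.$$
Draw the complete graph on $s_1,\dots,s_t$ with straight edges in general position. Regard edge $ij$, for $i<j$, as a wire carrying $s_i$ toward $s_j$.

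At each crossing insert the standard crossover [McC81]. It has inputs $a,b$, an internal variable $e=a\oplus b$, and outputs $a'=b\oplus e$ and $b'=a\oplus e$. Its three triangles form a planar fan around $e$, with terminals in the cyclic order $b',a,b,a'$. Enforce each equation $w=u\oplus v$ by the penalty $(u+v-w-2p)^2$, where $p$ is a new binary variable placed inside the triangle. For each stretch of wire ending at an input, add the squared difference of its two ends as a penalty. Let $s_{ij}$ be the variable at which the last stretch of wire $ij$ begins, and put
$$g=1-\sum_is_i+2\sum_{i<j}s_{ij}s_j+t\cdot(\text{sum of penalties}).$$

This is a quadratic function on a planar graph $\Gamma_t$ with $O(t^4)$ vertices. If a penalty is nonzero, then $g>0$. Each $s$ has a unique extension with zero penalties. On it, $g=(\sum_is_i-1)^2$, and each variable is a function of at most two of the $s_i$. Distinguishing the extension of 0 from the extensions of all $t$ unit vectors therefore takes at least $t/2$ variables.

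A graph of treewidth $k-1$ has a grid minor of side $\Omega(k^\delta)$, for an absolute $\delta>0$ [CC16]. Every planar graph on $n$ vertices is a minor of a grid of side $O(n)$ [RST94]. So $\Gamma_t$ is a minor of $G(\mathcal F)$ for some $t=\Omega(k^{\delta/4})$.

Represent each variable of $\Gamma_t$ by its connected set in the minor. Place each linear term of $g$ on a vertex of the corresponding set, and each product term on an edge between the two corresponding sets. Add a sufficiently large penalty for disagreement along any edge within a set. The result is nonnegative, and equals $g$ on assignments that are constant on each set. Hold unused parents at 0. Lemma 2.7 then gives a branch of depth at least $t/2$. ∎

## 4 Consequences for Temporal Models

Consider a dynamic model with state variables $V$ and a family $\mathcal F$ of subsystems. As in [Pfe01], call $\mathcal F$ *self-sufficient* if its members at time $t-1$ are sufficient for each member at time $t$. This is the condition under which subsystem marginals can be propagated exactly.

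**Corollary 4.1:** *A β-acyclic family is self-sufficient iff $P(F^t\mid V^{t-1})$ is sequentially separable for every $F\in\mathcal F$. In any self-sufficient family of width $k$, each $P(F^t\mid V^{t-1})$ is a mixture of decision trees of depth at most $D(k)$.*

**Proof:** Apply Theorems 2.4(a) and 3.2(a) with $Z=F^t$. ∎

Pfeffer describes self-sufficient hierarchies, given by his complete tree representations, as systems in which each subsystem draws on only one subsystem at each step. These families are β-acyclic, as one sees by deleting variables from the leaves upward. The corollary proves that description for each subsystem, and extends it to chains, trees of pairs and sliding windows, which have no such hierarchy. It treats subsystems one at a time, and does not assert that their procedures can be run consistently on shared coins.

## 5 Conclusions and Speculations

We have determined how far the equivalence of sufficiency and separability extends. It holds within the given sets exactly for β-acyclic families. Sufficiency implies separability over sets of bounded size exactly for classes of bounded treewidth, and the number of adaptive reads is then independent even of the domain sizes.

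The quantitative question remains open. Our bounds on the depth are $k$ and $2^{O(k^2)}$, and we do not know whether a polynomial in $k$ is enough. It would also be interesting to learn when the procedures for all the subsystems of a self-sufficient model can be coupled into a single random update of the whole state.
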